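# Distribution-Free Testing for Monomials over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distribution-free testing of monomials over $n$ Boolean variables takes $\widetilde\Theta(n^{1/3})$ queries. The first sublinear tester, due to Dolev and Ron (*Theory of Computing, 2011*), used $\widetilde O(\sqrt n)$ queries, and Chen and Xie (*SODA, 2016*) found the right exponent. We ask what happens when each variable takes $m$ values. A monomial then describes a subcube, an axis-parallel box or a product set, according to whether it constrains each variable by an equality, an interval or an arbitrary subset.

We show that for a constant distance parameter, and up to a factor of $\mathrm{polylog}(n)$ that does not depend on $m$, the query complexity of these classes is
$$\min\{(\kappa n)^{1/3},\sqrt n\},\qquad\text{where }\kappa=1,\ \log m\ \text{ and }\ m,\text{ respectively.}$$
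Thus the cost of testing boxes grows with the precision of the coordinates, and is $\widetilde\Theta(\sqrt n)$ over $\mathbb R^n$. Product sets can be tested with $O(\sqrt n)$ queries over every finite alphabet, although their VC dimension is $\Theta(nm)$. The testers have one-sided error, and the lower bounds hold for adaptive testers with two-sided error.

**Key words and phrases:** property testing, distribution-free testing, monomials, axis-parallel boxes, product sets

## 1 Introduction

A distribution-free tester for a class of functions may query an unknown function $f$ and may draw points from an unknown distribution $D$. It must decide whether $f$ belongs to the class or disagrees with every member of the class on a set of $D$-weight greater than $\varepsilon$. The model was introduced by Goldreich, Goldwasser and Ron [10], who observed that testing is essentially no harder than proper learning. The main concern has since been to understand when it is easier, and by how much.

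For monomials over $\{0,1\}^n$, where learning has linear complexity, the answer is known. Glasner and Servedio [9] proved a lower bound of $\widetilde\Omega(n^{1/5})$, and Dolev and Ron [7] gave a tester with complexity $O(\sqrt n\log n/\varepsilon)$. Chen and Xie [5] then proved an upper bound of $O(n^{1/3}\varepsilon^{-5}\log^7(n/\varepsilon))$ and a lower bound of $\Omega(n^{1/3}/\log^3 n)$.

In learning theory, however, conjunctions are commonly taken over attributes with many values [12], and the axis-parallel box is a standard example of a learnable concept [1]. The cost of learning these classes is determined by their VC dimension. For boxes it does not depend on the number of values, and for conjunctions of arbitrary conditions it grows linearly with this number. It is natural to ask how the number of values affects the cost of *testing*. To our knowledge this has not been studied. It turns out that neither behavior carries over from learning.

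**Our results** Let $\mathcal{CUBE}$, $\mathcal{BOX}$ and $\mathcal{PROD}$ be the classes of subcubes, boxes and product sets in $\{0,\dots,m-1\}^n$. We prove the following bounds (Theorems 3.8, 3.9 and 4.5), in which all constants are absolute.

| Class | Upper bound | Lower bound for $\varepsilon=1/4$ |
|---|---|---|
| $\mathcal{CUBE}$ | $O(n^{1/3}/\varepsilon)$ | $\Omega((n/\log n)^{1/3})$ |
| $\mathcal{BOX}$ | $O((n\log m)^{1/3}/\varepsilon)$ if $\lceil\log m\rceil\le\sqrt n$, and $O(\sqrt{n\log n}/\varepsilon)$ for all $m$ | $\Omega(\min\{(n\log m/\log^2n)^{1/3},\sqrt n\})$ |
| $\mathcal{PROD}$ | $O(\min\{(nm)^{1/3},\sqrt n\}/\varepsilon)$ | $\Omega(\min\{(nm/\log n)^{1/3},\sqrt{n/\log n}\})$, and $\Omega(\sqrt n)$ if $m\ge n$ |

For constant $\varepsilon\le 1/4$, the complexity of testing boxes in $\mathbb R^n$ lies between $\Omega(\sqrt n)$ and $O(\sqrt{n\log n})$, and that of testing product sets with $m\ge n$ is $\Theta(\sqrt n)$. So the exponent $1/2$ of [7], though not optimal for Boolean variables, is optimal for real ones. Note that subcubes and boxes both have VC dimension $\Theta(n)$ and cardinality $m^{\Theta(n)}$, and yet for large $m$ their testing complexities are polynomially separated. Finally, for $m=2$ the three classes coincide, and the first row improves both bounds of [5].

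**Boolean vs. large alphabets** One can encode a product set as a monomial over $nm$ Boolean variables. This does not give a reduction, since a Boolean tester may query strings that assign several values to one attribute. It also gives no hint that the complexity stops growing with $m$.

Ordered alphabets raise another difficulty. The Boolean testers look for a literal that a positive example shows to be permitted and a negative example shows to be forbidden. For boxes, a positive example may show that $x_j$ can be as large as $u$, while a negative example shows that it must be smaller than some $v\le u$. With $o(\sqrt n)$ examples the tester typically sees only one of the two. It must then query a value between $v$ and $u$ while knowing just one endpoint. The factor $\log m$ is the cost of guessing the order of magnitude of $u-v$.

**Ideas and techniques** From [7] we take the use of a positive reference point, and the binary search that reduces a negative example to a single forbidden value. From [5] we take the bipartite violation graph and the idea of playing two checks against each other. The first check verifies that a random combination of values from positive examples is positive. The second verifies that such a combination becomes negative when a forbidden value is inserted.

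We analyze these checks by leaving out one example at a time. Suppose that $f$ passes the second check when an example $x$ is left out, and that $x$ permits a forbidden value. Putting $x$ back usually has little effect on the random combination, except that the forbidden value can now appear in it. When it does, the first check is likely to fail. The alphabet enters only through the number of usable values of a coordinate that depend on a single example. For product sets this number never exceeds the sample size, which explains the saturation at $\sqrt n$. For boxes we reduce it to $O(\log m)$ by dyadic rounding, a device from monotonicity testing on the line [6, 8].

The lower bounds follow the approach of [9, 5], in which a violated coordinate is hidden among many harmless ones. In particular, the overlapping sets of blocks and the threshold rule of Subsection 4.1 are adapted from [5]. We hide the violation a second time, at a random scale inside its coordinate (random scales also appear in the lower bound of [8]), and show that the two costs multiply.

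**Other related work** Chen, Fei and Patel [3] give a sublinear distribution-free tester for decision lists. They also formulate the birthday argument of [7] with unequal sample sizes, an idea that we use in Subsection 3.4. Chen and Patel [4] show that halfspaces require $\widetilde\Omega(n)$ queries. Under the uniform distribution, Boolean monomials [14] and subcubes over finite fields [2] are testable with $\widetilde O(1/\varepsilon)$ queries. Harms and Yoshida [11] study testing over $\mathbb R^n$ under unknown product distributions.

**Organization** Section 2 contains the definitions. The testers appear in Section 3 and the lower bounds in Section 4.

**Further research** Logarithmic gaps remain in most of the bounds, and we have not determined the optimal dependence on $\varepsilon$. In all three classes, $\kappa n$ has the order of the optimal mistake bound in on-line learning [13]. It would be interesting to know for which other families of conditions the mistake bound governs the complexity of testing.

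## 2 Preliminaries

Throughout, $n,m\ge2$, $[n]=\{1,\dots,n\}$ and $\Sigma=\{0,\dots,m-1\}$. Logarithms are in base 2, and $L=\lceil\log m\rceil$.

**Definition 2.1 (Monomials over $\Sigma$).** Fix a family of subsets of $\Sigma$, called *conditions*. A *monomial* is the indicator function of $A_1\times\dots\times A_n$, where every $A_j$ is a condition. We consider three classes, each with a parameter $\kappa$.

- $\mathcal{CUBE}$: the conditions are $\emptyset$, the singletons and $\Sigma$, and $\kappa=1$.
- $\mathcal{BOX}$: the conditions are the intervals, including $\emptyset$, and $\kappa=L$.
- $\mathcal{PROD}$: all subsets are conditions, and $\kappa=m$.

We let $\sigma=\min\{(\kappa n)^{1/3},\sqrt n\}$.

**Definition 2.2 (Distribution-free testing).** For a class $\mathcal F$, let $\mathrm{dist}_D(f,\mathcal F)=\inf_{g\in\mathcal F}\Pr_{x\sim D}[f(x)\ne g(x)]$. A *tester* for $\mathcal F$ receives $0<\varepsilon<1$, query access to $f:\Sigma^n\to\{0,1\}$, and independent samples from $D$. For every $f$ and $D$, with probability at least $2/3$, it must accept if $f\in\mathcal F$ and reject if $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$. It has *one-sided error* if it never rejects a member of $\mathcal F$. Its *query complexity* counts both samples and queries.

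A point $x$ is *positive* if $f(x)=1$ and *negative* otherwise. We write $x[j\leftarrow a]$ for $x$ with its $j$th coordinate replaced by $a$. For a sequence $X=(x^1,\dots,x^t)$, we write $X^{-i}$ for $X$ with $x^i$ removed.

## 3 Distribution-free testing of subcubes, boxes and product sets

Let $\mathcal F$ be one of the three classes, and let $\gamma=\varepsilon/2$. Our testers begin by drawing $\lceil3/\varepsilon\rceil$ points, and accept if none is positive. The all-0 function belongs to $\mathcal F$, so when $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$ this happens with probability at most $e^{-3}$. Otherwise they fix a positive *reference point* $w$. All that follows is relative to $w$.

### 3.1 The violation graph

For $a\in\Sigma$, let $\langle a\rangle_j$ be the smallest condition containing $w_j$ and $a$. For a sequence $X$ of points, let
$$U_j(X)=\{w_j\}\cup\bigcup_{x\in X:\,f(x)=1}\langle x_j\rangle_j .$$
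In each of the three families, a union of conditions containing $w_j$ is a condition. Hence $U(X)=\prod_jU_j(X)$ is the smallest monomial (viewed as a set) containing $w$ and the positive points of $X$.

We next recall the binary search of [7]. For $Z\subseteq[n]$, let $y^Z$ agree with $y$ on $Z$ and with $w$ elsewhere.

> **Algorithm 1. Binary Search** (Input: a negative point $y$)
>
> 1. Set $Z=\{j:y_j\ne w_j\}$.
> 2. While $|Z|\ge2$, split $Z$ in a fixed way into parts $Z_1,Z_2$ whose sizes differ by at most 1. Replace $Z$ by the first $Z_i$ with $f(y^{Z_i})=0$. If there is none, *fail*.
> 3. Return the index $j(y)$ left in $Z$ and the value $v(y)=y_{j(y)}$.

The search makes $O(\log n)$ queries. If it succeeds, then $v(y)\ne w_{j(y)}$ and $w[j(y)\leftarrow v(y)]$ is negative. If it fails, we call $y$ *empty*, as in [7], and we denote the set of empty points by $Y_\emptyset$. A product set containing $y^{Z_1}$ and $y^{Z_2}$ contains $y^{Z}$, so $Y_\emptyset=\emptyset$ when $f\in\mathcal F$.

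**Definition 3.1 (Violation graph).** The bipartite graph $G_f$ has the positive points on one side and the non-empty negative points on the other. A pair $(x,y)$ is an edge if $v(y)\in\langle x_j\rangle_j$ for $j=j(y)$.

**Lemma 3.2.** *Suppose that $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$ and $D(Y_\emptyset)\le\gamma$. Then there are weights $\mu(x,y)\ge0$ on the edges of $G_f$, with total weight $\gamma$, such that the edges incident to any vertex $z$ have weight at most $D(z)$ in all.*

*Proof.* Let $C$ be a vertex cover of $G_f$, and let $X$ list the positive points outside $C$. If $y\notin C\cup Y_\emptyset$ is negative, then it has no neighbor in $X$, so $v(y)\notin U_{j(y)}(X)$ and $y\notin U(X)$. Thus the monomial $U(X)$ agrees with $f$ outside $C\cup Y_\emptyset$, which implies $D(C)>\gamma$.

Join a source to each positive $x$ with capacity $D(x)$, join each non-empty negative $y$ to a sink with capacity $D(y)$, and give the edges of $G_f$ infinite capacity. Finite cuts correspond to vertex covers. By the max-flow min-cut theorem there is a flow of value $\gamma$, which we take as $\mu$. □

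### 3.2 The tester

The tester uses only a few values in each coordinate. With each condition $A\ni w_j$ we associate a set $P_j(A)\subseteq A\setminus\{w_j\}$, and with each value $v\ne w_j$ a set $Q_j(v)\subseteq\Sigma$.

- For $\mathcal{PROD}$, let $P_j(A)=A\setminus\{w_j\}$ and $Q_j(v)=\{v\}$.
- For $\mathcal{CUBE}$, fix a value $w'_j\ne w_j$. Let $P_j(\{w_j\})=\emptyset$ and $P_j(\Sigma)=Q_j(v)=\{w'_j\}$.
- For $\mathcal{BOX}$, let $\lfloor a\rfloor_s$ and $\lceil a\rceil_s$ denote $a$ rounded down and up to a multiple of $2^s$, where $s$ ranges over $0,\dots,L$. The set $P_j([a,b])$ consists of the values $\lceil a\rceil_s$ smaller than $w_j$ and the values $\lfloor b\rfloor_s$ larger than $w_j$. The set $Q_j(v)$ consists of the values $\lceil v\rceil_s\in\Sigma$ if $v>w_j$, and of the values $\lfloor v\rfloor_s$ if $v<w_j$.

**Claim 3.3.** *Let $v\ne w_j$, and let $A\ni w_j$ be a condition. If $v\notin A$, then $Q_j(v)\cap A=\emptyset$. If $v\in A$, then $Q_j(v)\cap P_j(A)\ne\emptyset$.*

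*Proof.* This is immediate except for boxes. Let $A=[a,b]$ and suppose that $v>w_j$; the other case is analogous. If $v>b$, then all elements of $Q_j(v)$ exceed $b$. Otherwise, let $s\le L$ be maximal such that $[v,b]$ contains a multiple of $2^s$. This multiple is unique, since one of any two consecutive multiples is divisible by $2^{s+1}$, and $\Sigma$ contains only one multiple of $2^L$. It therefore equals both $\lceil v\rceil_s$ and $\lfloor b\rfloor_s$. □

Until the end of Subsection 3.3 we assume that $L\le\sqrt n$ when $\mathcal F=\mathcal{BOX}$. We set
$$t=\Big\lceil\frac{32\sigma}{\gamma}\Big\rceil,\qquad k=\begin{cases}1&\text{for }\mathcal{CUBE},\\8L&\text{for }\mathcal{BOX},\\\min\{m,t\}&\text{for }\mathcal{PROD},\end{cases}\qquad p=\frac{\sigma}{4nk}.$$
These parameters satisfy
$$nk/\sigma^2\le t.\tag{3.1}$$
Indeed, if $\sigma^3=\kappa n$, then $nk/\sigma^2\le8\sigma\le t$. In the remaining case $\mathcal F=\mathcal{PROD}$ and $\sigma^2=n$, so $nk/\sigma^2=k\le t$.

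For a sequence $X$ of at most $t$ points, write $P_j(X)$ for $P_j(U_j(X))$, and note that $|P_j(X)|\le k<1/p$. Let $\pi_X$ be the product distribution in which coordinate $j$ takes each value in $P_j(X)$ with probability $p$, and takes the value $w_j$ with the remaining probability.

> **Algorithm 2. Monomials Test over $\Sigma$**
>
> 1. Draw a sequence $X$ of $t$ points from $D$, and query $f$ on them. Let $X'=X^{-t}$.
> 2. Draw $t$ points from $\pi_X$, and *reject* if one of them is negative.
> 3. Draw $\lceil1/\gamma\rceil$ points from $D$. For each negative point $y$ among them, *check $y$ against $X'$* as follows.
>    - (a) Run Algorithm 1 on $y$, and *reject* if it fails. Let $j=j(y)$ and $v=v(y)$.
>    - (b) *Reject* if $v\in U_j(X')$.
>    - (c) Draw $z\sim\pi_{X'}$, and *reject* if $z[j\leftarrow a]$ is positive for some $a\in Q_j(v)$.
> 4. *Accept*.

### 3.3 The analysis of the tester

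Our main lemma is the following.

**Lemma 3.4.** *If $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$, then for every positive reference point, Algorithm 2 rejects with probability at least $c_0$, where $c_0>0$ is an absolute constant.*

The plan is to assume that Step 3 rarely rejects, and to deduce that $X$ usually contains at least $\sigma$ points, each of which contributes a different forbidden value to $\pi_X$. Each such value appears with probability $p$, and tends to make the point negative when it appears. So a point drawn in Step 2 is negative with probability $\Omega(\sigma p)=\Omega(1/t)$.

We first show that few points have much influence on $\pi_X$. Call $i\in[t]$ *unstable* if the total variation distance between $\pi_X$ and $\pi_{X^{-i}}$ exceeds $1/4$.

**Claim 3.5.** *Every sequence $X$ of $t$ points has at most $\sigma$ unstable indices.*

*Proof.* Let $d_{ij}=|P_j(X)\,\triangle\,P_j(X^{-i})|$. We verify that $\sum_id_{ij}\le k$ for every $j$.

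For subcubes, at most one removal changes $U_j(X)$, and it changes $P_j(X)$ by one element. For product sets, each removal deletes at most one value and each value is deleted by at most one removal, so the sum is at most $\min\{t,m\}$. For boxes, each of the two endpoints of $U_j(X)$ is moved by at most one removal, and moving it contributes at most $2(L+1)\le4L$.

The distance between $\pi_X$ and $\pi_{X^{-i}}$ is at most $p\sum_jd_{ij}$. These distances sum to at most $pnk=\sigma/4$, and the claim follows. □

**Definition 3.6 (Useful indices).** Let $\beta(X',y)$ be the probability that checking the negative point $y$ against $X'$ leads to rejection. An index $i$ is *useful* for $X$ if it is not unstable, and $x^i$ is a positive point with a neighbor $y$ in $G_f$ such that $\beta(X^{-i},y)\le1/4$.

**Claim 3.7.** *If $X$ has at least $\sigma$ useful indices, then $\Pr_{z\sim\pi_X}[f(z)=0]\ge1/(16t)$.*

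*Proof.* Fix $\nu=\lceil\sigma\rceil$ useful indices. For each such $i$, take $y$ as in Definition 3.6, and let $j_i=j(y)$ and $v_i=v(y)$. Since $(x^i,y)$ is an edge, $v_i\in U_{j_i}(X)$. By Claim 3.3 there is a value $a_i\in Q_{j_i}(v_i)\cap P_{j_i}(X)$. Since $\beta(X^{-i},y)<1$, we have $v_i\notin U_{j_i}(X^{-i})$, and Claim 3.3 gives $a_i\notin U_{j_i}(X^{-i})$. Thus $i$ is the only index whose point contributes $a_i$ to the union $U_{j_i}(X)$. In particular, the pairs $(j_i,a_i)$ are distinct.

By Step 3(c), the point $z[j_i\leftarrow a_i]$ is negative with probability at least $3/4$ when $z\sim\pi_{X^{-i}}$. As $i$ is not unstable, it is negative with probability at least $1/2$ when $z\sim\pi_X$. Since $\pi_X$ is a product distribution, the event
$$\mathcal E_i=\{z_{j_i}=a_i\text{ and }f(z)=0\}$$
has probability at least $p/2$ under $\pi_X$. Any two of these events occur together with probability at most $p^2$, because the pairs $(j_i,a_i)$ are distinct. Also $\nu p\le\sigma^2/(2nk)\le1/2$. By inclusion-exclusion and (3.1),
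$$\Pr\Big[\bigcup_i\mathcal E_i\Big]\ge\frac{\nu p}2-\frac{\nu^2p^2}2\ge\frac{\sigma p}4=\frac{\sigma^2}{16nk}\ge\frac1{16t}.\qquad\square$$

*Proof of Lemma 3.4.* Let $\beta(X')=\sum_{y:f(y)=0}D(y)\beta(X',y)$. If $\beta(X')>\gamma/128$ with probability at least $1/32$ over $X'$, then the tester rejects with probability at least $(1-e^{-1/128})/32$ by Step 3. So assume that
$$\Pr[\beta(X')>\gamma/128]<1/32.\tag{3.2}$$
Since $\beta(X')\ge D(Y_\emptyset)$ for every $X'$, we get $D(Y_\emptyset)\le\gamma$. Let $\mu$ be given by Lemma 3.2.

GENERATING THE SAMPLE. We generate the points $x^i$ independently as follows. For each edge $(x,y)$, with probability $\mu(x,y)$ we set $x^i=x$ and give $i$ the *partner* $y^i=y$. For each point $x$, with probability $D(x)-\sum_y\mu(x,y)$ we set $x^i=x$ and give $i$ no partner. (The sum is empty if $x$ is negative.) Then $x^i\sim D$, and $i$ has a partner with probability $\gamma$. Since $\gamma t\ge32$, a Chernoff bound shows that at least $\gamma t/2$ indices have partners, except with probability $e^{-4}$.

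COUNTING USEFUL INDICES. Call $i$ *exposed* if it has a partner and $\beta(X^{-i},y^i)>1/4$. The outcome for $i$ is independent of $X^{-i}$, and each $y$ is its partner with probability at most $D(y)$. Hence, given $X^{-i}$, the index $i$ is exposed with probability at most $\min\{\gamma,4\beta(X^{-i})\}$. As $X^{-i}$ is distributed like $X'$, (3.2) gives
$$\Pr[i\text{ is exposed}]\le\frac{\gamma}{32}+\frac{4\gamma}{128}=\frac\gamma{16}.$$
By Markov's inequality, at most $\gamma t/4$ indices are exposed, except with probability $1/4$.

An index with a partner is useful unless it is exposed or unstable. By Claim 3.5, with probability at least $2/3$ there are at least $\gamma t/4-\sigma\ge\sigma$ useful indices. In that case Claim 3.7 shows that Step 2 rejects with probability at least $1-e^{-1/16}$. □

**Theorem 3.8.** *The classes $\mathcal{CUBE}$ and $\mathcal{PROD}$, and the class $\mathcal{BOX}$ when $L\le\sqrt n$, have one-sided error distribution-free testers with query complexity $O(\min\{(\kappa n)^{1/3},\sqrt n\}/\varepsilon)$.*

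*Proof.* After finding $w$, run Algorithm 2 independently $\lceil3/c_0\rceil$ times, and reject if some run rejects. By Lemma 3.4, an $\varepsilon$-far function is accepted with probability at most $2e^{-3}<1/3$.

Suppose that $f$ is the monomial $\prod_jA_j$. Then $U_j(X')\subseteq U_j(X)\subseteq A_j$ for all $j$, so Step 2 does not reject. The binary search does not fail, and it returns $v\notin A_j$, so Step 3(b) does not reject. By Claim 3.3, $Q_j(v)$ is disjoint from $A_j$, so Step 3(c) does not reject either.

Steps 1 and 2 cost $O(t)=O(\sigma/\varepsilon)$. Each check costs $O(\log n+|Q_j(v)|)=O(\sigma)$, where for boxes we use $L\le(Ln)^{1/3}$. □

### 3.4 Boxes of unbounded precision

For boxes over very large alphabets we return to the strategy of [7], and wait until both endpoints of an edge have been sampled.

**Theorem 3.9.** *For every $m$, the class $\mathcal{BOX}$ has a one-sided error distribution-free tester with query complexity $O(\sqrt{n\log n}/\varepsilon)$. The same holds for products of intervals in $\mathbb R^n$, when $f$ and $D$ are Borel.*

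*Proof.* Let $\tau=\lceil\sqrt{n\log n}\rceil\le n$. After finding $w$, draw a sequence $X$ of $\lceil16\tau/\gamma\rceil$ points, and then $\lceil8n/(\tau\gamma)\rceil$ more points. Run Algorithm 1 on each negative point $y$ of the second sample, and reject if it fails or if $v(y)\in U_{j(y)}(X)$. This has the stated complexity and never rejects a box. It suffices to show that an $\varepsilon$-far function is rejected with constant probability. This is clear if $D(Y_\emptyset)>\gamma$, so we may take $\mu$ as in Lemma 3.2.

Divide the edges $(x,y)$ into $2n$ groups according to $j(y)$ and the sign of $v(y)-w_{j(y)}$. Consider a group with index $j$ and weight $\omega>0$, and let $\theta$ be a $\mu$-median of $v(y)$ in it. Call an edge of the group *outer* if $\theta\in\langle v(y)\rangle_j$, and *inner* if $v(y)\in\langle\theta\rangle_j$. Each kind has weight at least $\omega/2$. If $(x,y)$ is outer and $(x',y')$ is inner, then
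$$v(y')\in\langle\theta\rangle_j\subseteq\langle v(y)\rangle_j\subseteq\langle x_j\rangle_j.\tag{3.3}$$
From the outer edges cut $\lfloor4n\omega/\gamma\rfloor$ disjoint portions of weight $\gamma/(8n)$, splitting the weight of an edge when needed. Do the same for the inner edges, and pair the outer portions with the inner ones. Over all groups we get at least $4n-2n=2n$ pairs.

Generate $X$ with partners, as in the proof of Lemma 3.4, so that each draw falls in any given outer portion with probability $\gamma/(8n)$. While fewer than $\tau$ outer portions have been hit, the next draw hits a new one with probability at least $\gamma/8$. By Markov's inequality for the waiting time, $X$ hits $\tau$ portions with probability at least $1/2$. In that case, by (3.3), the points $y$ with $v(y)\in U_{j(y)}(X)$ have $D$-weight at least $\tau\gamma/(8n)$. The second sample then contains one of them with probability at least $1-1/e$.

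The tester only copies and compares values, so the result holds over $\mathbb R^n$ when $D$ has finite support. For general $D$, let $D_T$ be the empirical distribution of $T$ independent draws. Boxes have finite VC dimension, so by uniform convergence [15], $\mathrm{dist}_{D_T}(f,\mathcal{BOX})$ tends to $\mathrm{dist}_D(f,\mathcal{BOX})$ in probability. The joint law of a fixed number of draws from the random distribution $D_T$ tends in total variation to that of independent draws from $D$. Letting $T\to\infty$ completes the proof. □

## 4 Lower bounds

We derive all the lower bounds from one construction. It is defined on vectors $z\in\{0,\dots,R\}^E$, where $E$ is a set of $N$ *items*. For boxes and subcubes an item will be a coordinate. For product sets it will be a pair consisting of a coordinate and a value. We say that $z$ *contains* $e$ if $z_e>0$, and that $z$ *meets* a set if it contains one of its items.

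### 4.1 The two distributions

We start with the part of the construction that hides a violation inside one item.

**Definition 4.1 (Gadget).** A *$(\rho,\eta)$-gadget* is a distribution over integer triples $0\le l<c\le u\le R$ such that:

1. $\Pr[l<v\le c\mid u]\le\rho$ for every $v$ and every possible value of $u$.
2. $\Pr[c<\varphi(l)\le u]\le\eta$ for every function $\varphi$.

The constant triple $(0,1,1)$ is a $(1,0)$-gadget with $R=1$. We call it the *trivial* gadget.

**Claim 4.2.** *Let $m\ge4$, $\Lambda=\lfloor\log m\rfloor-1$ and $R=m-1$. For every integer $d\ge1$ there is a $((d+1)/\Lambda,\,2^{1-d})$-gadget.*

*Proof.* Choose $s$ uniformly in $[\Lambda]$, and then $\Delta$ uniformly in $\{2^{s-1}+1,\dots,2^s\}$. Independently choose $u$ uniformly in $\{2^\Lambda,\dots,2^{\Lambda+1}-1\}$. Let $l=u-\Delta$ and $c=u-\lfloor2^{s-1-d}\rfloor$.

If $l<v\le c$, then $2^{s-1-d}<u-v+1\le2^s$. Given $u$ and $v$, this holds for at most $d+1$ values of $s$, which proves the first property.

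For the second, fix a possible value $\lambda$ of $l$. The event that $l=\lambda$ and $c<\varphi(\lambda)\le u$ requires
$$\varphi(\lambda)-\lambda\le\Delta<\varphi(\lambda)-\lambda+\lfloor2^{s-1-d}\rfloor\qquad\text{and}\qquad u=\lambda+\Delta.$$
Given $s$, the first requirement has probability at most $2^{-d}$. Given $s$ and $\Delta$, the second has probability at most $2^{-\Lambda}$. Now sum over the at most $2^{\Lambda+1}$ values of $\lambda$. □

Fix a $(\rho,\eta)$-gadget and positive integers $q,r,h,K$, with $r$ divisible by 4. Let $M=100q^2$ and $\delta=(r+2)q/K$. We require
$$Kh+2M\le N/2,\qquad h\ge400\rho q^2,\qquad\eta\le q^{-4},\qquad2^r\delta^{r/4}\le q^{-4}.\tag{4.1}$$

Both distributions start with a uniformly random partition of $E$ into *blocks* $B_1,\dots,B_K$ of size $h$, two sets $E^+$ and $E^-$ of total size $2M$, and a set of at least $N/2$ *dead* items. Every item $e$ independently receives a triple $(l_e,c_e,u_e)$ from the gadget and a *key*, which is a uniformly random $r$-subset of $[K]$. A vector *opens* $e$ if it meets at least $r/2$ of the blocks indexed by the key of $e$.

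The *threshold* $\theta_e$ is $0$ if $e$ is dead, $l_e$ if $e\in E^-$, and $u_e$ otherwise. For $e\in E^+\cup E^-$ we define two vectors.

- $x^e$ has the value $u_{e'}$ at each item $e'$ that equals $e$ or lies in a block of the key of $e$, and is $0$ elsewhere.
- $y^e$ has the value $l_e+1$ at $e$, and is $0$ elsewhere.

**The distribution $\mathcal{YES}$.** Here $|E^+|=|E^-|=M$. The function is $f$, where $f(z)=1$ if and only if $z_e\le\theta_e$ for all $e$. A sample is, with probability $1/3$ each, the zero vector, $x^e$ for a uniform $e\in E^+$, or $y^e$ for a uniform $e\in E^-$.

**The distribution $\mathcal{NO}$.** Here $|E^+|=M-q$ and $|E^-|=M+q$. The function is $g$, where $g(z)=1$ if and only if:

- $z_e\le\theta_e$ for all $e\notin E^-$, and $z_e\le u_e$ for all $e\in E^-$; and
- $z$ opens every $e\in E^-$ for which $l_e<z_e\le c_e$.

A sample is, with probability $1/3$ each, the zero vector, $x^e$ for a uniform $e\in E^-$, or $y^e$ for a uniform $e\in E^-$.

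Since $x^e$ opens $e$ and $y^e$ meets no block, we have
$$g(0)=g(x^e)=1\quad\text{and}\quad g(y^e)=0\qquad\text{for every }e\in E^-.\tag{4.2}$$

### 4.2 The analysis of the two distributions

**Lemma 4.3.** *Suppose that (4.1) holds and that $q$ exceeds a suitable absolute constant. For every algorithm that uses at most $q$ samples and $q$ queries, the probabilities of acceptance under $\mathcal{YES}$ and $\mathcal{NO}$ differ by at most $1/10$.*

We shall couple the two distributions so that the samples are identical, and show that the queries made to $f$ are unlikely to include a point where $f$ and $g$ differ. The next claim expresses the main obstacle for the algorithm: a query that is large enough to have a good chance of containing a hidden item almost surely opens it.

**Claim 4.4.** *Let a set $W$ be partitioned uniformly at random into one item $a$ and $r'$ blocks of size $h$, where $3r/4\le r'\le r$. For every fixed $Z\subseteq W$, the probability that $a\in Z$ and $Z$ meets fewer than $r/2$ blocks is at most $4/h$.*

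*Proof.* Let $s=|Z|$. We have $a\in Z$ with probability $s/|W|$. The other $s-1$ items must then lie in some $r/2$ blocks. There are at most $2^r$ choices of these blocks, and each choice covers at most $2/3$ of $W\setminus\{a\}$. So the probability is at most
$$\frac{s\cdot\min\{1,2^r(2/3)^{s-1}\}}{|W|}.$$
The expression $s2^r(2/3)^{s-1}$ decreases for $s\ge2r+1$, and equals $(2r+1)(8/9)^r$ at $s=2r+1$. Hence the numerator is at most $2r+1\le3r$ for every $s$, while $|W|\ge3rh/4$. □

*Proof of Lemma 4.3.* We may assume that the algorithm is deterministic, and that it starts with $q$ independent samples of each nonzero kind, $x^{a_1},\dots,x^{a_q}$ and $y^{b_1},\dots,y^{b_q}$. In either experiment the $2q$ items $a_i,b_i$ are distinct except with probability at most $2q^2/M=1/50$. We condition both experiments on this event, at a total cost of $1/25$.

THE COUPLING. Run the $\mathcal{YES}$ experiment, and then move $a_1,\dots,a_q$ from $E^+$ to $E^-$. The result is distributed exactly as in the $\mathcal{NO}$ experiment. Indeed, both experiments amount to a uniform partition of $E$ into the blocks, the dead set, the $2q$ items $a_i,b_i$, and two more sets of size $M-q$. The move does not change the samples.

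From now on $E^-$ denotes the set before the move, and "query" means a query made in the run on $f$. The two runs coincide unless some query $z$ has $f(z)\ne g(z)$. Such a query contains no dead item. Comparing the constraints that $f$ and $g$ put on each item, we see that it also satisfies one of the following.

- (A) $c_e<z_e\le u_e$ for some $e\in E^-$.
- (B) $z$ opens some $e\in E^-$.
- (C) For some $i$, we have $l_{a_i}<z_{a_i}\le c_{a_i}$ and $z$ does not open $a_i$.

We shall use twice the fact that a random key has at least $s$ elements in a fixed set of at most $\delta K$ indices with probability at most $2^r\delta^s$.

BOUNDING (A). For $e\in E^-$, the function $f$ and the samples depend on the triple of $e$ only through $l_e$. Once all other random choices are fixed, the value of a given query at $e$ is therefore a function of $l_e$. By the second property of the gadget, (A) occurs with probability at most $qM\eta\le100/q$.

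BOUNDING (B). Condition on all the triples, the items $a_i,b_i$, the keys of the $a_i$, and the blocks indexed by these keys. This fixes the samples, and hence a decision tree with fewer than $2^q$ possible queries. Call an item *fresh* if it lies in none of these blocks and is not one of the $a_i,b_i$. The dead set is a uniformly random set of fresh items, comprising at least half of them. So a fixed vector with at least $2q$ fresh items avoids the dead set with probability at most $2^{-2q}$.

By a union bound over the tree, except with probability $2^{-q}$, every query without dead items meets at most $rq+2q=\delta K$ blocks. The keys of the items in $E^-$ are independent of the partition and of the run on $f$. Hence the probability that a query without dead items satisfies (B) is at most
$$2^{-q}+qM2^r\delta^{r/2}\le2^{-q}+100/q.$$

BOUNDING (C). Call a block in the key of $a_i$ *private* if it is in the key of no other $a_{i'}$. Except with probability $q2^r\delta^{r/4}\le q^{-3}$, each of these $q$ keys has at least $3r/4$ private blocks. The $q$ keys are independent of the partition, the triples and the identities of the sampled items, and we fix them so that this holds.

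Fix $i$, and let $W$ consist of $a_i$ and the items of its private blocks. Condition on the set $W$, on the values $u_e$ for $e\in W$, and on the role in the partition and the triple of every item outside $W$. On $W$, both the thresholds and the sample $x^{a_i}$ equal $(u_e)_{e\in W}$, and all other samples vanish. So the conditioning determines $f$, the samples and all the queries. The division of $W$ into $a_i$ and the private blocks remains uniform. Independently of this division, each pair $(l_e,c_e)$ with $e\in W$ has its conditional distribution given $u_e$.

Consider a query $z$. By Claim 4.4, it contains $a_i$ without opening it with probability at most $4/h$. Given any division of $W$, the first property of the gadget shows that $l_{a_i}<z_{a_i}\le c_{a_i}$ with probability at most $\rho$. Both events are needed for (C). Summing over $i$ and over the queries gives $4\rho q^2/h\le1/100$.

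Altogether, the acceptance probabilities differ by at most $1/25+1/100+200/q+2^{-q}+q^{-3}$, which is less than $1/10$ for large $q$. □

### 4.3 From items to monomials

**Theorem 4.5.** *For all sufficiently large $n$ and all $m\ge2$, every distribution-free tester with $\varepsilon=1/4$ has query complexity:*

1. *$\Omega((n/\log n)^{1/3})$ for $\mathcal{CUBE}$ and for $\mathcal{BOX}$;*
2. *$\Omega(\min\{(n\log m/\log^2n)^{1/3},\sqrt n\})$ for $\mathcal{BOX}$, and $\Omega(\sqrt n)$ for boxes in $\mathbb R^n$;*
3. *$\Omega(\min\{(nm/\log n)^{1/3},\sqrt{n/\log n}\})$ for $\mathcal{PROD}$, and $\Omega(\sqrt n)$ when $m\ge n$.*

*Proof.* In each case, let $q$ be the integer part of a sufficiently small constant multiple of the claimed bound. Then $q\le\sqrt n$, and $q$ tends to infinity with $n$. Unless stated otherwise, we take
$$r=4\lceil\log q\rceil,\qquad K=256(r+2)q,\qquad h=\lceil400\rho q^2\rceil.$$
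This gives $\delta=2^{-8}$ and $2^r\delta^{r/4}=2^{-r}\le q^{-4}$. Also,
$$Kh+2M=O(\rho q^3\log n+q^2).\tag{4.3}$$
We show that a tester with complexity $q$ would contradict Lemma 4.3.

SUBCUBES. Use $E=[n]$ and the trivial gadget. By (4.3), the requirements (4.1) hold. Extend $f$ and $g$ from $\{0,1\}^n$ to $\Sigma^n$ by treating every nonzero value as 1. Then $f$ is a subcube, and so also a box. For $e\in E^-$, a box containing $0$ and $x^e$ contains $y^e$. By (4.2), every box either disagrees with $g$ at $0$, or disagrees with it on one of $x^e,y^e$ for each $e\in E^-$. Hence $g$ has distance at least $1/3$ from $\mathcal{BOX}$, and so from $\mathcal{CUBE}$. A tester for either class would distinguish the two distributions with advantage $1/3$.

BOXES. By Item 1 we may assume that $m\ge4$. Use $E=[n]$ and the gadget of Claim 4.2 with $d=\lceil4\log n\rceil+1$. Then $\eta\le n^{-4}$ and $\rho=O(\log n/\log m)$, so (4.1) follows from (4.3). The function $f$ is a box, and $g$ has distance at least $1/3$ from $\mathcal{BOX}$ by the argument just given.

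For $\mathbb R^n$, take $m=2^n$, and extend both functions by applying a nondecreasing rounding map from $\mathbb R$ to $\Sigma$, fixing $\Sigma$, in each coordinate. The extension of $f$ is a product of intervals, and the distance bound for $g$ is unchanged.

PRODUCT SETS. Use $E=[n]\times\{1,\dots,m-1\}$ and the trivial gadget. For the first bound, the choice of $q$ gives both (4.1) and
$$rh\le n/300.\tag{4.4}$$
For the bound $\Omega(\sqrt n)$ with $m\ge n$, take instead $r=40$ and $K=\lceil q^{3/2}\rceil$. Then $2^r\delta^{r/4}=O(q^{-5})$ and $Kh+2M=O(n^{7/4})$, while $N\ge n(n-1)$. So (4.1) and (4.4) hold again.

Encode $x\in\Sigma^n$ by the vector $\psi(x)\in\{0,1\}^E$ that contains the items $(j,x_j)$ with $x_j\ne0$. Decode $z\in\{0,1\}^E$ to the point $\chi(z)$ whose $j$th coordinate is $a$ if $(j,a)$ is the only item of $z$ with index $j$, and is $0$ if there is no such $a$. We run the tester on the decoded samples, and answer its query $x$ by querying $\psi(x)$. Under $\mathcal{YES}$ it tests $f\circ\psi$, which is a product set.

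Consider $\mathcal{NO}$. The vector $\psi(\chi(x^e))$ is obtained from $x^e$ by deleting every item that shares its index with another item of $x^e$. Call $e\in E^-$ *intact* if this vector still contains and opens $e$. For intact $e$, the function $g\circ\psi$ is 1 at $0$ and at $\chi(x^e)$, and is 0 at $\chi(y^e)$. A product set containing the first two points contains the third. Thus if at least $4/5$ of the items in $E^-$ are intact, then $g\circ\psi$ has distance at least $4/15>1/4$ from $\mathcal{PROD}$ under the decoded distribution.

Choose $e\in E^-$ uniformly, and list $e$ followed by the blocks of its key, each in random order. Over the random partition, this is a uniformly random sequence of $rh+1$ distinct items. The item in any given position is therefore deleted with probability at most
$$\frac{rh(m-2)}{n(m-1)-1}\le\frac{rh}n\le\frac1{300}.$$
By Markov's inequality, the first items of more than $r/2$ blocks are deleted with probability at most $2/300$. Hence $e$ fails to be intact with probability at most $1/100$. By Markov's inequality again, at least $4/5$ of $E^-$ is intact except with probability $1/20$.

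The tester would therefore distinguish the two distributions with advantage at least $1/3-1/20>1/10$, a contradiction. □
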